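# The Lifetime Regret of Product Ranking with Multiple Purchases

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (NeurIPS 2022) learn to rank $N$ products for consumers with a random attention span and a random purchase budget. Their algorithm, MPB-UCB, has regret $\tilde O(N\sqrt T)$. In their model every product is displayed and every position is sometimes reached, so the regret can stay finite over an infinite horizon. We determine how small this *lifetime regret* can be, for fixed span and budget parameters. If the products' scores are $\Delta$-separated, the minimax lifetime regret is $\Theta(N\log N/\Delta)$, whereas MPB-UCB can incur $\Omega(N^2/\Delta)$. At every horizon $T\ge\mathrm{poly}(1/\Delta)$, the minimax regret is $\Theta(\min\{N,\log T\}\log N/\Delta)$. A parameter-free algorithm attains these rates, and its regret on each instance is at most a constant times the sum of the inverse score gaps over all pairs of products. The lower bound also applies to typical instances: for the random catalogues in the experiments of Xu et al., the optimal lifetime regret is $\Theta(N^2\log N)$.

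## 1 Introduction

A retailer who ranks an entire catalogue collects some information at no cost. Even under the best ranking, a few consumers browse to the bottom and reveal their interest in the least promising products. The multiple-purchase model of Xu et al. [1] has this property, because neither its attention span nor its purchase budget has a hard cutoff. Their regret bound does not use it.

The free information arrives slowly, since position $i$ is viewed with probability $e^{-\Theta(i)}$. A good product that is buried by mistake may therefore stay buried for an exponentially long time. The question is how much the retailer must spend on exploration, in total, to prevent this.

For ordinary bandits, free observations of frequency $\varepsilon$ reduce the cost of an arm with gap $\Delta$ to about $\log(1/\varepsilon)/\Delta$ [11]. Applied product by product, this suggests a total of $\sum_i i/\Delta\approx N^2/\Delta$. We show that MPB-UCB does pay this much, and that the optimum is smaller by a factor $N/\log N$.

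The saving is possible because a mistake deep in the list is also seen rarely. The evidence needed to keep product $i$ below product $j$ depends on the *ratio* of their exposures, and the logarithm of this ratio is of order $i-j$.

Our contributions are as follows.

- We prove a lower bound for every policy, on individual instances and at finite or infinite horizons (Theorem 5.2).
- We design MPB-IMED, whose regret is bounded by a sum of inverse pairwise gaps with no extra logarithmic factor (Theorem 5.1). The two bounds match for separated catalogues and for random catalogues (Corollaries 5.3 and 5.4).
- We show that MPB-UCB is suboptimal on an explicit catalogue (Theorem 5.5).

The table compares worst-case bounds on $\Delta$-separated catalogues, with $H=\min\{N,\log T\}$.

| | Horizon $T$ | Lifetime |
|---|---|---|
| Guarantee for MPB-UCB [1] | $O(N\sqrt{T\log T})$ | none |
| Sleeping-bandit bound [8], via Lemma 4.1 | $O(N\log T/\Delta)$ | none |
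| Regret of MPB-UCB (Theorem 5.5) | $\Omega(H^2/\Delta)$ | $\Omega(N^2/\Delta)$ |
| **Minimax regret (Corollary 5.3)** | $\Theta(H\log N/\Delta)$ | $\Theta(N\log N/\Delta)$ |

## 2 Related Works

**Learning product rankings.** Cao and Sun [2] and Chen et al. [3] learn revenue-maximizing rankings for consumers who buy at most once, and Xu et al. [1] add the purchase budget. Cascading bandits [4, 5] display only part of the catalogue. So do Yasuda et al. [7], who find the exact coefficient of $\log T$ when browsing depth is observed. That coefficient is a sum over the items left out of the optimal list, so it is zero for a complete ranking. The bound for TopRank [6] contains a sum of inverse pairwise gaps, multiplied by $\log T$.

**Bounded regret.** Section 4 reduces our problem to a sleeping bandit [8] with independent availabilities. The closest work is by Prakash et al. [9], who build on Cheng et al. [10] and study this reduced model for edge inference. They show that confidence-bound and Thompson sampling policies have regret bounded in $T$, so finiteness itself is not new. Their lower bounds concern policies that commit to one ordering, and they do not determine the optimal size of the bounded regret.

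Degenne et al. [11] give nearly matching bounds for ordinary bandits with free observations. We borrow their idea of applying a change of measure at the time when free observations catch up. In a ranking, this must be done at many different times for each product.

**Algorithmic ideas.** Our selection rule is a quadratic version of IMED, due to Honda and Takemura [12]. Filling successive positions with a bandit rule goes back to Radlinski et al. [13].

## 3 Preliminaries

**Consumer choice model.** We use the non-contextual model of [1]. There are $N\ge2$ products. Product $i$ has known revenue $r_i\in[0,1]$ and unknown purchase probability $\lambda_i$. Each consumer scans a permutation of all products, with independent geometric attention span and purchase budget of parameters $1-q$ and $1-s$. Put
$$a=1-q,\qquad w=qs.$$
By memorylessness, she continues with probability $q$ after declining a product and with probability $w$ after buying it [1, Lemma 5.1]. As in the estimators of [1], the purchase and continuation decisions are recorded for every viewed product. Appendix A discusses the last position.

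**Scores and regret.** The probability of leaving after viewing $i$, and the *score* of $i$, are
$$h_i=a(1-\lambda_i)+(1-w)\lambda_i,\qquad g_i=\frac{(1-w)\lambda_ir_i}{h_i}\in[0,1].$$
The score is $1-w$ times the index of [1, Theorem 4.1], so sorting by score is optimal. We will use
$$w\le1-h_i\le q,\qquad \frac{\partial g_i}{\partial\lambda_i}=\frac{r_i\,a(1-w)}{h_i^2}\ge a\,r_i. \tag{1}$$
Let $R_T$ be the expected revenue lost against the optimal ranking over $T$ consumers. The *lifetime regret* is $R_\infty=\lim_{T\to\infty}R_T$.

**Assumption 3.1.** We have $0<q<1$ and $0<s\le1$, and the scores are distinct.

In the analysis we label the products so that $g_1>\dots>g_N$, and write $\Delta_{ji}=|g_j-g_i|$. An instance is *$\Delta$-separated* if $\Delta_{ji}\ge\Delta$ for all $j\ne i$. Define
$$\mathcal G_K=\sum_{j\le K}\ \sum_{j<i\le N}\frac1{\Delta_{ji}}.$$
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $q$ and $s$, and on the parameter $\kappa$ where it appears.

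## 4 Revenue in Terms of the Exit Product

Draw in advance the decisions that consumer $t$ would make at each product. Her *stop bit* $Z_{t,i}$ is $1$ if she would leave after viewing $i$. The stop bits are independent, with means $h_i$.

Among the products with $Z_{t,i}=1$, let $I_t$ be the first in the displayed list and let $J_t$ be the one with the highest score. We call $I_t$ the *exit product*. If all stop bits are $0$, both are a dummy product of score $0$.

**Lemma 4.1.** *For every policy,*
$$(1-w)R_T=\mathbb E\sum_{t\le T}\,(g_{J_t}-g_{I_t}). \tag{2}$$
*Moreover, the amounts spent on product $i$ by the successive consumers who exit at $i$ can be read from an i.i.d. sequence in $[0,1]$ with mean $g_i$.*

*Remark.* Identity (2) is in the spirit of charging arguments for index rules [15]. The second statement lets the retailer estimate the scores without estimating $\lambda$, $q$ or $s$. It suffices to record where each consumer left and whether she bought that product.

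## 5 Online Learning over an Unlimited Horizon

### 5.1 Algorithm

Let $n_i$ be the number of exits at $i$ so far. Let $\hat g_i$ be the average amount spent on $i$ at these exits, with $\hat g_i=0$ when $n_i=0$.

> **Algorithm 1: MPB-IMED.** For each consumer:
> 1. Set $S=\{1,\dots,N\}$.
> 2. While $S$ is nonempty, choose $l\in\arg\max_{j\in S}\hat g_j$. Give the next position to a product $i\in S$ that minimizes
> $$n_i\exp\!\big(n_i(\hat g_l-\hat g_i)^2/2\big),$$
> and remove $i$ from $S$.
> 3. Display the ranking. If the consumer exits at a product $i$, update $n_i$ and $\hat g_i$.

Ties are broken arbitrarily. The algorithm takes $O(N^2)$ time per consumer. It does not use the current time, and it compares each product only with those not yet placed.

### 5.2 Regret Analysis

**Theorem 5.1.** *Let $T\ge2$ and $K=2\lceil(\log T)/a\rceil$. For an absolute constant $C$, MPB-IMED satisfies*
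$$R_T\le C\,\frac{1+\log\frac1{aw}}{1-w}\;\mathcal G_K\qquad\text{and}\qquad R_T\le\frac{C}{1-w}\sqrt{NT(N+\log T)}.$$
*In particular, $R_\infty=O\big(\sum_{j<i}1/\Delta_{ji}\big)$ for fixed $q$ and $s$.*

*Remark.* The sum $\mathcal G_K$ stops growing once $\log T$ is of order $N$. Since $1-w\ge1-q$, the second bound shows that the worst-case guarantee of [1, Theorem 5.3] is retained.

### 5.3 Lower Bound

A policy that always displays one fixed ranking has zero regret on some instances. A lower bound on a single instance must therefore assume something about the policy's regret on nearby instances.

Fix $\kappa\in(0,1/4]$ and $0<\rho\le\kappa^2a/2$. Call product $i$ *interior* if $r_i\ge\kappa$ and $\kappa\le\lambda_i\le1-2\kappa$.

Consider a $2\gamma$-separated instance. For interior $i$ and $j<i$ with $\Delta_{ji}\le\rho$, the *$(i,j)$-neighbor* is obtained by raising $\lambda_i$ until the score of $i$ equals $g_j+\gamma$. By (1), this raises $\lambda_i$ by at most $2\Delta_{ji}/(\kappa a)\le\kappa$. Every neighbor is $\gamma$-separated.

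For an integer $K$ and $D\in\{\rho,\rho/2,\rho/4,\dots\}$, let $b_i(D)$ be the size of the *band*
$$\{j\le K:\ D/2<g_j-g_i\le D\}.$$

**Theorem 5.2.** *Let $\gamma^{-2}w^{-K}\le T\le\infty$. Suppose that a policy has $R_T\le\bar R$ on every neighbor of a $2\gamma$-separated instance. The policy may be randomized and may know $q$ and $s$. Put $L=\lceil C\log(2+\bar R\rho^2/\gamma)\rceil$. Then, on the instance itself,*
$$R_T\ \ge\ c\sum_{i\text{ interior}}\ \sum_{D:\ b_i(D)\ge L}\frac{b_i(D)}{D}.$$

*Remark.* Within a factor of two, $b_i(D)/D$ is the sum of $1/\Delta_{ji}$ over the band. The lower bound is thus the sum $\mathcal G_K$ restricted to interior products and to bands with at least $L$ members. The hypothesis is mild, because $\bar R$ enters only through its logarithm.

### 5.4 Optimal Rates

**Corollary 5.3.** *There is $C_0=C_0(q,s)$ with the following property. Let $N\ge C_0$, $0<\Delta\le a/(64N)$ and $\Delta^{-C_0}\le T\le\infty$, and put $H=\min\{N,\log T\}$. Then*
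$$c\,\frac{H\log N}{\Delta}\ \le\ \inf_{\text{policies}}\ \sup_{\Delta\text{-separated instances}}R_T\ \le\ C\,\frac{H\log N}{\Delta}.$$
*MPB-IMED attains the upper bound for all such $\Delta$ and $T$ simultaneously.*

*Remark.* This statement places no restriction on the policy. The condition on $\Delta$ is necessary up to a constant factor, since $N$ scores must fit in $[0,1]$.

The hard instance is the *even catalogue*, defined by
$$r_i=1,\qquad \lambda_N=1/4,\qquad g_i=g_N+2\Delta(N-i).$$
By (1), all its purchase probabilities lie in $[1/4,1/2]$.

Typical catalogues are also hard. Call a policy, defined for every $N$, *polynomial* if for some $\beta$ it has $R_\infty\le(N/\Delta)^\beta$ on all $\Delta$-separated instances, for all $N$ and $\Delta$. MPB-IMED is polynomial.

**Corollary 5.4.** *Fix a polynomial policy and let $N$ be sufficiently large.*

*(i) The policy has $R_\infty\ge cN^2\log N$ on every $\exp(-N^{1/3})$-separated instance with at least $\kappa N$ interior products.*

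*(ii) Draw $r_i\sim U[0,1]$ and $\lambda_i\sim U[0,0.3]$ independently, as in the synthetic experiments of [1]. With probability at least $0.99$, the policy has $R_\infty\ge cN^2\log N$ and MPB-IMED has $R_\infty\le CN^2\log N$.*

### 5.5 Regret of MPB-UCB

**Theorem 5.5.** *Under the conditions of Corollary 5.3, with $C_0$ large enough, MPB-UCB [1, Algorithm 1] has $R_T\ge cH^2/\Delta$ on the even catalogue.*

*Remark.* For $\Delta$ of order $1/N$, the lifetime regret of MPB-UCB is $\Omega(N^3)$, against the optimal $\Theta(N^2\log N)$. The cause is its confidence level $\log t$, which counts all consumers although few of them reach the products being compared.

## 6 Conclusion

The $\sqrt T$ guarantee for ranking with multiple purchases can be replaced by a sum of inverse pairwise gaps that does not depend on the horizon. On separated and on random catalogues, no further improvement is possible beyond constant factors. MPB-UCB does not reach this limit, while a rule that uses only each consumer's exit product does.

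## Appendix A: Limitations

The rates are tight in $N$, $\Delta$ and $T$. We do not claim that their dependence on $q$ and $s$ is tight, and we do not treat contexts. Theorem 5.2 omits sparse bands, so it need not match Theorem 5.1 when a few near ties dominate $\mathcal G_N$.

If the continuation decision after position $N$ is not observed, Theorem 5.2 remains valid, since the policy sees less. Theorem 5.1 remains valid up to a factor $1+2/\kappa$ when all $\lambda_i\in[\kappa,1-\kappa]$. To see this, hold each ranking until the first position has produced both a purchase and a non-purchase, and store a continuation decision of each kind. This takes at most $2/\kappa$ consumers in expectation. Show the same ranking to one more consumer and pass only her feedback to Algorithm 1, using the appropriate stored decision if she views position $N$. This feedback has the law assumed in Section 3.

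## Appendix B: Omitted Proofs

Write $A_k=\prod_{u\le k}(1-h_u)$ for the probability that products $1,\dots,k$ all have stop bit $0$.

### B.1 Proof of Lemma 4.1

Fix a ranking, and let $P_i$ be the probability that $i$ is viewed. This event depends only on the products listed before $i$. The expected revenue is therefore
$$\sum_iP_i\lambda_ir_i=\frac1{1-w}\sum_iP_ih_ig_i=\frac{\mathbb E\,g_{I_t}}{1-w}.$$
We always have $g_{I_t}\le g_{J_t}$, with equality for the sorted ranking. Summing over consumers gives (2).

Condition on all the stop bits. The purchase decisions remain independent, and when $Z_{t,i}=1$ a purchase has probability $(1-w)\lambda_i/h_i$. The event $I_t=i$ is determined by the displayed ranking and the current stop bits. Each exit at $i$ thus reveals a fresh sample from a fixed law with mean $g_i$. ∎

### B.2 Proof of Theorem 5.1

All constants in this proof are absolute. Let $e_{i,n}$ be the absolute difference between $g_i$ and the mean of the first $n$ terms of the sequence in Lemma 4.1. For $x>0$, define
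$$W_i(x)=\sup\{n\exp(ne_{i,n}^2/2):\ n\ge1,\ e_{i,n}\ge x\},\qquad\sup\emptyset=0.$$

**Lemma B.1.** $\mathbb EW_i(x)\le32/x^2$.

*Proof.* For $p\ge0$, let $U_p=2^{-p}\max_{n\le2^{p+1}}(ne_{i,n})^2$. Hoeffding's maximal inequality gives $\mathbb P(U_p\ge u)\le2e^{-u}$, and hence $\mathbb E[e^{U_p/2};\,U_p\ge u]\le4e^{-u/2}$. If $2^p\le n<2^{p+1}$ and $e_{i,n}\ge x$, then $U_p\ge ne_{i,n}^2\ge2^px^2$. Therefore
$$\mathbb EW_i(x)\le\sum_{p\ge0}2^{p+3}e^{-2^px^2/2}\le16\int_0^\infty e^{-yx^2/2}\,dy=\frac{32}{x^2}.\qquad∎$$

**Step 1: Counting mistakes.** Put $K_0=K/2$. Call a round *deep* if it has an exit and $J_t>K_0$. Let $B$ be the number of deep rounds up to $T$. Then $\mathbb EB\le Tq^{K_0}\le1$.

Let $D$ range over $\{1,1/2,1/4,\dots\}$. Let $M_i(D)$ count the non-deep rounds $t\le T$ in which $I_t=i$ and the best product $j$ listed at or after $i$ satisfies $D/2<g_j-g_i\le D$. In such a round, $j\le J_t\le K_0$. Set
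$$X=\sum_{i,D}D\,M_i(D)\le T.$$
By (2),
$$(1-w)R_T\le1+\mathbb EX. \tag{3}$$

Consider a round counted by $M_i(D)$, and suppose that $n=n_i\ge1$ at its start. Let $l$ be the empirical leader at the moment $i$ is placed. Both $j$ and $l$ are then in $S$, so the selection rule gives
$$ne^{n(\hat g_l-\hat g_i)^2/2}\le\min\big\{n_je^{n_j(\hat g_l-\hat g_j)^2/2},\ n_l\big\}.$$
In particular, $n_j,n_l\ge1$. There are three cases.

- **(a)** If $\hat g_i\ge g_i+D/8$, then $n\le W_i(D/8)$.
- **(b)** If $\hat g_l\le g_j-D/8$, then $\hat g_j\le\hat g_l\le g_j-D/8$, so $n\le W_j(D/8)$.
- **(c)** Otherwise $\hat g_l>g_i+3D/8$ and $\hat g_l-\hat g_i>D/4$. Hence $l\ne i$ and
$$ne^{nD^2/32}\le n_l. \tag{4}$$

Different counted rounds have different values of $n$. So $M_i(D)$ is at most one plus any common upper bound on these values.

**Step 2: A crude bound.** Using $n_l\le T$ in (4), together with Lemma B.1, we get
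$$\mathbb EM_i(D)\le C\,(\min\{K_0,N\}+\log T)/D^2. \tag{5}$$
Splitting the sum that defines $X$ at $D=x$ gives $\mathbb EX\le Tx+CN(N+\log T)/x$. Optimizing over $x$ proves the second bound of the theorem.

Now let $i>K$. Then $M_i(D)=0$ unless $D\ge\Delta_{K_0,i}$. Since $\log T\le K_0$, (5) gives
$$\sum_DD\,\mathbb EM_i(D)\le\frac{CK_0}{\Delta_{K_0,i}}\le C\sum_{K_0<j\le K}\frac1{\Delta_{ji}}. \tag{6}$$

**Step 3: Comparing the counts of nearby products.** Let $2\le i\le\min\{K,N\}$. Only the scales in $\mathcal D_i=\{D:D\ge\Delta_{i-1,i}\}$ contribute. Define
$$k_i(D)=\#\{u:\Delta_{ui}\le2D\},\qquad Q_i(D)=\sum_{u:\ \Delta_{ui}\le D}M_u(D),$$
where $u=i$ is included in both. Fix $D\in\mathcal D_i$ and put $\Sigma=B+\sum_{D'>D}Q_i(D')$.

We refine case (c). If $l>i$, then $\hat g_l-g_l>D/8+\Delta_{il}$, so $n\le n_l\le W_l(D/8+\Delta_{il})$.

Suppose instead that $l<i$, so that $g_i<g_l\le g_j\le g_i+D$. We use two kinds of rounds, both defined by the stop bits alone.

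- A round is *open* if no product of score above $g_i+2D$ has stop bit $1$.
- A round is *reserved* if $i$ is the only product of score at least $g_i-D$ with stop bit $1$.

Every reserved round is open. The open rounds are reserved independently, each with probability $\pi\ge aw^{k_i(D)}$.

Let $\tau_v$ be the number of open rounds up to and including the $v$-th reserved round, and let $Y=\sup_v\tau_v/v\ge1$. The maximal inequality for averages of i.i.d. nonnegative variables gives $\mathbb P(Y>y)\le1/(\pi y)$. Thus
$$\mathbb E\log Y\le1+\log(1/\pi)\le\Lambda k_i(D),\qquad\text{where }\Lambda=1+\log\tfrac1{aw}. \tag{7}$$

At most $\Sigma$ non-open rounds up to $T$ have their exit at $l$. In such a round, a product of score above $g_l+D$ has stop bit $1$ and so is listed after $l$. The round is therefore deep, or it is counted by $M_l(D')$ for some $D'>D\ge\Delta_{li}$.

Likewise, at most $\Sigma$ reserved rounds up to $T$ have an exit $u\ne i$. In such a round, $g_u<g_i-D$ and $i$ is listed after $u$. The round is therefore deep, or it is counted by $M_u(D')$ for some $D'\ge\Delta_{iu}>D$.

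Before the current round there were thus at most $n+\Sigma$ reserved rounds, and so at most $Y(n+\Sigma+1)$ open rounds. It follows that
$$n_l\le Y(n+\Sigma+1)+\Sigma\le2Y(n+\Sigma).$$
If $n\ge D^{-2}$, then (4) gives
$$n\le32D^{-2}\big[\log(2Y)+\log(1+D^2\Sigma)\big].$$
This inequality also holds trivially if $n<D^{-2}$. Combining the cases and using subadditivity of $x\mapsto\log(1+x)$, we obtain
$$\begin{aligned}M_i(D)\le{}&1+\sum_{j:\ \Delta_{ji}\le D}W_j(D/8)+\sum_{l>i}W_l(D/8+\Delta_{il})\\&+\frac{32}{D^2}\Big[\log(2Y)+B+\sum_{D'>D}\log\big(1+D^2Q_i(D')\big)\Big].\end{aligned} \tag{8}$$

**Step 4: Summation.** For $\delta>0$ and $Q\ge0$, sums over dyadic $D$ satisfy
$$\sum_D\frac D{(D/8+\delta)^2}\le\frac C\delta,\qquad\sum_D\frac{\log(1+D^2Q)}D\le C\sqrt Q.$$
For the first, split at $D=\delta$. For the second, put $y=D\sqrt Q$ and use $\log(1+y^2)/y\le C\min\{y,y^{-1/2}\}$.

Write $\sum'$ for the sum over $2\le i\le\min\{K,N\}$ and $D\in\mathcal D_i$. In this range $k_i(D)\ge2$, so $k_i(D)\le2\,\#\{u\ne i:\Delta_{ui}\le2D\}$. Hence
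$${\sum}'\,\frac{k_i(D)}D\le8\sum_{i\le K}\sum_{u\ne i}\frac1{\Delta_{ui}}\le16\,\mathcal G_K. \tag{9}$$
Multiply (8) by $D$, sum, and add (6) for all $i>K$. By Lemma B.1, (7) and (9),
$$\mathbb EX\le C\Lambda\mathcal G_K+C\,\mathbb E{\sum}'\sqrt{Q_i(D)}.$$

Fix $u$ and $D$, and let $P=\{i:\Delta_{ui}\le D\}$. Every $i\in P$ has $k_i(D)\ge|P|$, so $\sum_{i\in P}1/k_i(D)\le1$. Consequently $\sum'DQ_i(D)/k_i(D)\le X$. By Cauchy–Schwarz and (9),
$${\sum}'\sqrt{Q_i(D)}\le4\sqrt{\mathcal G_KX}.$$
Thus $\mathbb EX\le C\Lambda\mathcal G_K+C\sqrt{\mathcal G_K\,\mathbb EX}$. Since $\mathbb EX$ is finite, $\mathbb EX\le C\Lambda\mathcal G_K$. The first bound of the theorem follows from (3) and $\mathcal G_K\ge1$. ∎

### B.3 Proof of Theorem 5.2

Fix an interior product $i$ and a band $\{j,\dots,k\}$ of size $b=b_i(D)\ge L$. Since the band is nonempty, $D\ge2\gamma$. Set
$$t=\Big\lfloor\frac1{D^2A_k}\Big\rfloor,\qquad\text{so that}\qquad\frac1{2D^2A_k}\le t\le\gamma^{-2}w^{-K}\le T.$$
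Let $n$ be the number of exits at $i$ in the first $t$ rounds. Write $\mathbb P$ for the law under the given instance and $\mathbb P'$ for the law under its $(i,j)$-neighbor.

**Step 1: Under the neighbor, $n$ must be large.** In the neighbor, only the products $1,\dots,j-1$ are better than $i$. The number $F$ of rounds up to $t$ with $J=i$ is therefore binomial, with mean
$$f\ge t\,aA_{j-1}\ge\frac{a\,q^{-b}}{2D^2}.$$
Each such round with $I\ne i$ contributes at least $\gamma$ to (2). Hence $\mathbb E'(F-n)_+\le\bar R/\gamma$. Let $\mathcal A=\{n<f/4\}$. The inequalities of Chebyshev and Markov give
$$\begin{aligned}\mathbb P'(\mathcal A)&\le\mathbb P'(F<f/2)+\mathbb P'(F-n>f/4)\\&\le\frac4f\Big(1+\frac{\bar R}\gamma\Big)\le\frac{8q^b}a\Big(1+\frac{\bar R\rho^2}\gamma\Big)\le\frac{q^{b/2}}4.\end{aligned}$$
The last step holds when the constant in $L$ is large enough.

**Step 2: Under the given instance, $\mathbb En\ge c_1b/D^2$.** If $\mathbb P(\mathcal A)\le1/2$, then $\mathbb En\ge f/8\ge a^2b/(16D^2)$, because $q^{-b}\ge ab$.

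Suppose that $\mathbb P(\mathcal A)>1/2$. The two instances differ only in the law of the purchase decision at a view of $i$. The expected number of these views up to $t$ is $\mathbb En/h_i$. Write $\mathrm{kl}$ for the Bernoulli relative entropy. The chain rule and the data-processing inequality, as in [14], give
$$\frac{\mathbb En}{h_i}\,\mathrm{kl}(\lambda_i,\lambda_i')\ge\mathrm{kl}\big(\mathbb P(\mathcal A),\mathbb P'(\mathcal A)\big)\ge\frac12\log\frac1{\mathbb P'(\mathcal A)}-\log2\ge\frac{ab}4.$$
Since $\lambda_i'\in[\kappa,1-\kappa]$ and $\lambda_i'-\lambda_i\le2D/(\kappa a)$,
$$\mathrm{kl}(\lambda_i,\lambda_i')\le\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i'(1-\lambda_i')}\le CD^2.$$
As $h_i\ge a$, in both cases $\mathbb En\ge c_1b/D^2$ with $c_1=c_1(q,\kappa)>0$.

**Step 3: Few of these exits are free.** Define the nonincreasing function
$$m_i(x)=\mathbb E\,\#\{t'\le T:\ I_{t'}=i,\ g_{J_{t'}}-g_i>x\}.$$
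In expectation, $tA_k\le D^{-2}$ of the first $t$ rounds have stop bit $0$ at all of $1,\dots,k$. Every other round has $g_J-g_i>D/2$. Enlarge the constant in $L$ so that $c_1L\ge2$. Then
$$m_i(D/2)\ge\frac{c_1b-1}{D^2}\ge\frac{c_1b}{2D^2}.$$
The intervals $(D/4,D/2]$ are disjoint. By (2),
$$R_T\ge\sum_i\int_0^1m_i(x)\,dx\ge\sum_{i,D}\frac D4\,m_i(D/2)\ge\frac{c_1}8\sum_{i\text{ interior}}\ \sum_{D:\ b_i(D)\ge L}\frac{b_i(D)}D.\qquad∎$$

### B.4 Proof of Corollary 5.3

On a $\Delta$-separated instance, $\Delta_{ji}\ge(i-j)\Delta$ for $j<i$. Hence $\mathcal G_K\le\min\{K,N\}(1+\log N)/\Delta$, and Theorem 5.1 gives the upper bound.

For the lower bound, apply Theorem 5.2 to the even catalogue with
$$\kappa=\tfrac14,\quad\gamma=\Delta,\quad\rho=2N\Delta,\quad\bar R=\frac{N^2}\Delta,\quad K=\Big\lfloor\min\Big\{\frac N2,\ \frac{\log T}{2\log(1/w)}\Big\}\Big\rfloor.$$
All products are interior and all neighbors are $\Delta$-separated. If the regret exceeds $\bar R$ on some neighbor, we are done, so assume that it does not. We have $L=\lceil C\log(2+4N^4)\rceil$. Since $\log T\ge C_0\log(1/\Delta)\ge C_0\log N$, a large $C_0$ ensures $T\ge\Delta^{-2}w^{-K}$, $K\ge2L$ and $K\ge cH$.

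Consider a scale $D=2\Delta d$ with $d\in\{N/2,N/4,\dots\}$ and $d\ge4L$. The interval $(d/2,d]$ contains $p\ge d/4\ge L$ integers. The number $b_i(D)$ counts the representations $i=j+x$ with $1\le j\le K$ and $x$ one of these integers. All such sums are at most $N$, so $\sum_ib_i(D)=Kp$.

As $i$ varies, $b_i(D)$ takes each positive value below $L$ exactly twice. These values add up to $L(L-1)\le Kp/2$. The scale therefore contributes at least $Kp/(2D)\ge K/(16\Delta)$ to the double sum. There are $\lfloor\log_2(N/(4L))\rfloor\ge c\log N$ such scales. ∎

### B.5 Proof of Corollary 5.4

**(i)** Apply Theorem 5.2 with $T=\infty$, $K=N$, $\gamma=\frac12\exp(-N^{1/3})$, $\rho=\kappa^2a/2$ and $\bar R=(N/\gamma)^\beta$. Both $L$ and the number of nonempty bands of a product are $O(N^{1/3})$. So for large $N$ and each $i$, the bands of size below $L$ contain at most $N^{3/4}$ products in total.

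Some interval of length $\rho$ contains the scores $x_1>\dots>x_n$ of $n\ge\kappa\rho N/2$ interior products. Keep only pairs of these products. For each $i$, the bound of Theorem 5.2 then includes a constant times $\sum_{j<i}1/(x_j-x_i)$, with at most $N^{3/4}$ terms removed. At worst the largest terms are removed.

For every $d$ we have $\sum_{i>d}(x_{i-d}-x_i)\le d\rho$. By Cauchy–Schwarz,
$$R_\infty\ge c\sum_{N^{3/4}<d\le n/2}\ \sum_{i>d}\frac1{x_{i-d}-x_i}\ge c\sum_{N^{3/4}<d\le n/2}\frac{(n-d)^2}{d\rho}\ge cN^2\log N.$$

**(ii)** Consider the products before sorting. By (1), the ratio $g_i/r_i$ has a bounded density on $[0,1]$, and it is independent of $r_i$. So $g_i$ has density at most $C\log(1/x)$ on $(0,1)$. This is square integrable, so the difference of two independent scores has a bounded density.

It follows that the instance is $N^{-3}$-separated with probability $1-O(1/N)$, and that
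$$\mathbb E\sum_{j<i}\min\{1/\Delta_{ji},\,N^3\}\le CN^2\log N.$$
By Markov's inequality, $\mathcal G_N\le CN^2\log N$ with probability at least $0.995$. Theorem 5.1 then gives the upper bound.

With $\kappa=0.1$, each product is interior with probability $0.6$. Hence part (i) applies with probability tending to one. ∎

### B.6 Proof of Theorem 5.5

When revenues are equal, the index used by MPB-UCB is strictly increasing in the optimistic purchase probability. So consumer $t+1$ sees the products in decreasing order of
$$\tilde\lambda_{t,i}=\min\big\{1,\ \hat\lambda_{t,i}+\sqrt{2\log t/v_{t,i}}\big\}.$$
Here $v_{t,i}$ is the number of views of $i$ in the first $t$ rounds, $\hat\lambda_{t,i}$ is its empirical purchase rate, and $\tilde\lambda_{t,i}=1$ if $v_{t,i}=0$.

Among the rounds up to $T$, let $V_j$ count those with $J_t=j\ne I_t$, and let $U_i$ count those with $I_t=i\ne J_t$. Each round with $I_t\ne J_t$ contributes at least $2\Delta$ to (2). Therefore
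$$R_T\ge\Delta\,\mathbb E\Big[\sum_jV_j+\sum_iU_i\Big]. \tag{10}$$

Let $m=m(q,s)$ be an integer chosen below. Fix $j\le c_0H$, where $c_0$ is a small constant, and set
$$i=j+m,\qquad\ell=j+\log(1/\Delta),\qquad y=\ell/\Delta^2,\qquad t=\lceil y/A_{j-1}\rceil.$$
By (1), $a\ell\le\log t\le\log(2t)\le C\ell$. For small $c_0$ and large $C_0$, we have $i\le N$ and $2t\le T$.

Call a round *contested* if $J=j$ and $i$ has stop bit $1$. This has probability at least $a^2A_{j-1}$. Let $v_0=\lceil c_2y/m^2\rceil$, with $c_2$ specified below. Consider four events.

1. Each of the periods $[1,t]$ and $(t,2t]$ contains at least $a^2y/2$ contested rounds.
2. At most $40yq^m$ of the first $2t$ rounds have $J=i$.
3. For both $i$ and $j$ and every $v\le2t$, the empirical purchase rate after $v$ views has error at most $\sqrt{\log t/v}$.
4. The first $v_0$ views of $i$, if they occur, include at least $av_0/2$ exits.

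The count in event 2 has mean at most $2tA_{i-1}\le4yq^m$, so that event fails with probability at most $0.1$. Event 3 fails with probability at most $8/t$, by Hoeffding's inequality. By Chebyshev's inequality, events 1 and 4 fail with probability at most $8/(a^2y)$ and $4/(av_0)$. Since $y\ge N^2$, all four hold with probability at least $1/2$ when $C_0$ is large.

Assume that they hold and that $V_j<a^2y/4$. By event 1, $v_{t,j}\ge a^2y/4$, and some contested round $t'+1\in(t,2t]$ has its exit at $j$. In that round $j$ is listed before $i$. By event 3,
$$\tilde\lambda_{t',i}\le\tilde\lambda_{t',j}\le\lambda_j+3\sqrt{\frac{4\log(2t)}{a^2y}}\le\lambda_j+C\Delta<1.$$
So $\tilde\lambda_{t',i}$ is not truncated at $1$, and event 3 also gives
$$\tilde\lambda_{t',i}\ge\lambda_i+(\sqrt2-1)\sqrt{\log t/v_{t',i}}.$$
By (1), $\lambda_j-\lambda_i\le2m\Delta/a$. The two displays therefore imply $v_{t',i}\ge c_2y/m^2$, for a constant $c_2$ that does not depend on $m$.

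Choose $m$ so that $40q^m\le ac_2/(4m^2)$. Events 2 and 4 then give $U_i\ge ac_2y/(4m^2)$.

Thus $V_j+U_{j+m}\ge cy\ge cj/\Delta^2$ with probability at least $1/2$. Summing over $j\le c_0H$ in (10) gives $R_T\ge cH^2/\Delta$. ∎
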